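\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\allowdisplaybreaks

\title{On the Suboptimality of GP-UCB at Every Level of Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhang showed that GP-UCB with a Mat\'ern kernel misses the rate $T^{(\nu+d)/(2\nu+d)}$ if its optimism grows polynomially and its confidence bounds hold uniformly. We show that, under Gaussian noise, neither condition is needed. For every smoothness $\nu$, every dimension $d$, every nondecreasing exploration sequence, and every sublinear regularization sequence of power-logarithmic growth, the worst-case regret exceeds this rate by a factor of order at least $(\log T)^{\nu/(2\nu+d)}$ at infinitely many horizons. This factor is exact for the exponential kernel on an interval. The result comes from two lower bounds. Below a logarithmic threshold of optimism, and in particular for constant parameters, the loss is polynomial. Above the threshold, the regret is at least the horizon times the size of the exploration bonus, whether or not the confidence bounds are valid.
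\end{abstract}

\section{Introduction}

The Gaussian process upper confidence bound algorithm (GP-UCB) of Srinivas et al.\ (2010) is a standard tool for maximizing a function from costly, noisy evaluations. It has two tuning sequences: an exploration coefficient $\beta_t$ and a regularization parameter $\rho_t$. Over a ball in the reproducing kernel Hilbert space (RKHS) of a Mat\'ern kernel, every algorithm has cumulative regret $\Omega(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al.\ 2017). It is natural to ask whether some tuning lets GP-UCB match this rate.

Wang and Zhang (2026) ruled out the tunings used in the classical analyses. They introduced the effective optimism level $L_t=\rho_t\beta_t$ and proved that GP-UCB loses a factor $L_T^{\nu/(2\nu+d)}$, provided that a uniform confidence bound holds. Their theorem does not exclude the most promising tunings, those with small $L_t$. For bounded $L_t$ it gives no loss, and for slowly growing $L_t$ its confidence hypothesis is not supplied by the known concentration inequalities.

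We treat these tunings as well. The relevant quantity is
\[
 K_t=\beta_t^{1/2}\rho_t^{a},\qquad\text{where } a=\frac{\nu}{2\nu+d}.
\]
After $t$ evenly spread samples, the exploration bonus has order $K_tt^{-a}$. If $K_t$ is below a small multiple of $(\log t)^a$, we show that the algorithm overlooks a narrow peak often enough to lose a power of the horizon. Otherwise, we show that it keeps spreading its samples over a region known to be inferior. In either case the regret is not $o(T^{1-a}(\log T)^a)$.

The main difficulty is the absence of a confidence bound. Under adaptive sampling, noise from many locations can combine into a large error at one location (Lattimore 2023). We show that, on our hard instance, the samples already collected shield a typical point from distant noise. The error at that point is then small, which in turn forces the algorithm to sample its neighborhood at the next finer scale.

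Section~\ref{sec:problem} gives the model and reviews earlier work, and Section~\ref{sec:main} states the results. Section~\ref{sec:construction} develops the hard instances and the posterior estimates. Section~\ref{sec:analysis} proves the theorems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

Let $\cD=[0,1]^d$. In round $t$ the learner chooses $x_t\in\cD$ and observes $y_t=f(x_t)+\varepsilon_t$. The $\varepsilon_t$ are independent $N(0,\varsigma^2)$ variables, with $\varsigma>0$ fixed. The cumulative regret is $\cR(T;f)=\sum_{t\le T}[\max_{\cD}f-f(x_t)]$.

\subsection{GP-UCB}

Fix $\nu>0$ and put $s=\nu+d/2$, so that $a=\nu/(2s)$ and $1-2a=d/(2s)$. Let $k$ be the Mat\'ern kernel with $k(x,x)=1$ and spectral density proportional to $(\kappa^2+\|\omega\|_2^2)^{-s}$, where $\kappa>0$ is fixed. We index the posterior by the round in which it is used. With $\mathbf G_t=(k(x_i,x_j))_{i,j<t}$, $\mathbf k_t(x)=(k(x_i,x))_{i<t}$ and $\mathbf y_t=(y_i)_{i<t}$, set
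\[
 \mu_t(x)=\mathbf k_t(x)^\top(\mathbf G_t+\rho_tI)^{-1}\mathbf y_t,\qquad
 \sigma_t^2(x)=1-\mathbf k_t(x)^\top(\mathbf G_t+\rho_tI)^{-1}\mathbf k_t(x).
\]
GP-UCB takes $x_t$ to be a maximizer over $\cD$ of $U_t=\mu_t+\beta_t^{1/2}\sigma_t$. Ties are broken by any measurable rule based on past observations.

\subsection{Regret Analysis in the Frequentist Setting}

Let $\cH$ be the RKHS of $k$ on $\RR^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Restriction to $\cD$ maps its ball of radius $B$ onto the corresponding ball of the RKHS on $\cD$. For fixed $B>0$, the worst-case regret of GP-UCB is therefore
\[
 \cR^*(T)=\sup_{\|f\|\le B}\EE[\cR(T;f)].
\]
The benchmark is the rate $T^{1-a}$ of Scarlett et al.\ (2017). Ma and Scarlett (2026) show that the minimax regret is $\Theta(T^{1-a})$ for $\nu<2$ and $O(T^{1-a}\sqrt{\log T})$ for $\nu\ge2$. The upper bounds for GP-UCB of Chowdhury and Gopalan (2017) and Whitehouse et al.\ (2023) are polynomially larger.

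The closest earlier result is Theorem~1 of Wang and Zhang (2026). It concerns nondecreasing sequences $1\le\beta_t\asymp t^{\theta_1}(\log t)^{\theta_3}$ and $\rho_t\asymp t^{\theta_2}(\log t)^{\theta_4}$, with nonnegative exponents satisfying $\frac{4\nu+d}{2\nu}\theta_1+\theta_2<1$. It assumes that, with probability bounded away from zero, $|\mu_t-f|$ is at most a fixed fraction of the bonus at all points and times. Its conclusion is
\begin{equation}\label{eq:WZ}
 \cR^*(T)=\Omega(T^{1-a}L_T^a).
\end{equation}
Xu (2026) constructs a kernel on which two specific GP-UCB rules have linear regret along a sequence of horizons. Following a question of Vakili et al.\ (2021), Lattimore (2023) and Hu and Simchi-Levi (2026) show that narrow confidence bounds can fail under adaptive designs, again for specially constructed kernels. For finitely many independent arms, UCB is known to lose a logarithmic factor in the worst case (Kalvit and Zeevi 2021, Han et al.\ 2024), and too little exploration is known to cause polynomial regret (Audibert et al.\ 2009). In that setting the estimate for one arm is unaffected by the noise at the others.

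\section{Main Result}\label{sec:main}

We make one assumption. It places no growth condition on $\beta_t$.

\begin{assumption}\label{ass}
The sequences $(\beta_t)_{t\ge1}$ and $(\rho_t)_{t\ge1}$ are deterministic, positive and nondecreasing, and do not depend on the horizon. Moreover, $\rho_t\asymp t^\theta(\log t)^{\theta'}$ for $t\ge3$, where $0\le\theta<1$ and $\theta'\ge0$.
\end{assumption}

Positive constants $c,C$ may change from line to line. They may depend on the kernel, $d$, $B$, $\varsigma$ and the two sequences, but not on the horizon.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\nu>0$ and $d\ge1$,
\[
 \limsup_{T\to\infty}\frac{\cR^*(T)}{T^{(\nu+d)/(2\nu+d)}(\log T)^{\nu/(2\nu+d)}}>0 .
\]
\end{theorem}

Theorem~\ref{thm:main} follows from two more precise bounds.

\begin{theorem}[Low optimism]\label{thm:low}
Let $\eta=\frac15a\min\{a,1-2a\}$. Under Assumption~\ref{ass}, there is $c_0>0$ with the following property. If $T$ is sufficiently large and $K_T\le c_0(\log T)^a$, then
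\[
 \cR^*(t)\ge t^{1-a+\eta}\qquad\text{for } t=T \text{ or for } t=\lceil T^{2/(2+a)}\rceil .
\]
\end{theorem}

\begin{theorem}[Growing optimism]\label{thm:high}
Suppose that Assumption~\ref{ass} holds and $L_t/\log\log t\to\infty$. Then, for all sufficiently large $T$,
\[
 \cR^*(T)\ge c\,T\min_{t\le T}K_tt^{-a}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
For Theorem~\ref{thm:low}, the objective has a small raised plateau. If the algorithm is slow to visit the plateau, a peak hidden there gives large regret at the earlier horizon. If it visits the plateau in time, it nearly stops sampling elsewhere, and a peak hidden elsewhere gives large regret at horizon $T$.

For Theorem~\ref{thm:high}, the objective is a wide bump that is lower than the bonus. We divide time into geometrically growing epochs and prove by induction that the samples fill a fixed fraction of the region outside the bump. There are only $O(\log t)$ epochs before round $t$. Once distant noise has been screened out, a union bound over the epochs costs a factor $\log\log t$, which $L_t$ absorbs.
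\end{proof}

\begin{example}[Constant parameters]
If $\beta_t$ and $\rho_t$ are constant, however large, Theorem~\ref{thm:low} gives $\cR^*(T)\ge T^{1-a+\eta}$ for infinitely many $T$. The bound \eqref{eq:WZ} shows no loss in this case.
\end{example}

\begin{example}[Logarithmic exploration]
Take constant $\rho_t$ and $\beta_t\asymp\log t$, as in the Bayesian analysis of Srinivas et al.\ (2010). Theorem~\ref{thm:high} gives $\cR^*(T)=\Omega(T^{1-a}\sqrt{\log T})$, whatever the constant in $\beta_t$.
\end{example}

For the sequences of Wang and Zhang with unbounded $L_t$, Theorem~\ref{thm:high} reads $\cR^*(T)=\Omega(\min\{T,T^{1-a}K_T\})$. Since $K_T=L_T^a\beta_T^{1/2-a}$, this implies \eqref{eq:WZ} for Gaussian noise without the confidence hypothesis.

For $\nu<2$, Theorem~\ref{thm:main} and the upper bound of Ma and Scarlett (2026) show that no tuning covered by Assumption~\ref{ass} is minimax optimal up to constants. For $\nu\ge2$, the theorem rules out the rate $T^{1-a}$, but their upper bound is too large to give the same separation. The logarithmic factor cannot be increased in general.

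\begin{proposition}\label{prop:sharp}
Let $d=1$ and $\nu=1/2$. If $\rho_t=\log(t+2)$ and $\beta_t$ is a sufficiently large constant, then $\cR^*(T)\asymp T^{3/4}(\log T)^{1/4}$.
\end{proposition}

\section{Construction of Hard Instances}\label{sec:construction}

\subsection{Localized Bumps}

Write $|x|$ for the maximum norm and $Q(x,r)=x+[-r,r]^d$ for the cube of radius $r$. Fix a smooth $\chi:\RR^d\to[0,1]$ that equals $1$ on $Q(0,1)$ and vanishes outside $Q(0,2)$. Put $\chi_{x,r}=\chi((\cdot-x)/r)$.

Let $|u|_{s,Q}$ be the Sobolev seminorm of order $s$ on $Q$, in Slobodeckij form if $s$ is not an integer. Then $\|u\|^2\asymp\|u\|_{L^2}^2+|u|_{s,\RR^d}^2$ (Wendland 2004, Chapter~10). We use two standard facts, each obtained by rescaling from $r=1$. Put $\nu'=\min\{\nu,1\}/2$.

First, by the Bramble--Hilbert lemma (Dupont and Scott 1980) and Sobolev embedding, for each $u\in\cH$ and each cube $Q$ of radius $r$ there is a polynomial $p$ of degree less than $s$ such that $g=u-p$ satisfies
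\begin{equation}\label{eq:BH}
 |g(y)|\le Cr^\nu|u|_{s,Q},\qquad |g(y)-g(y')|\le Cr^{\nu-\nu'}|y-y'|^{\nu'}|u|_{s,Q}\qquad(y,y'\in Q).
\end{equation}
Second, multiplication by $\chi$ is bounded from $H^s(Q(0,3))$ to $H^s(\RR^d)$. Hence, for $r\le1$,
\begin{equation}\label{eq:cut}
 \|\chi_{x,r}\|\le Cr^{-\nu},\qquad \|\chi_{x,r}u\|\le C\bigl(\|u\|+r^{-s}\|u\|_{L^2(Q(x,3r))}\bigr).
\end{equation}

The first lemma hides a bump in a rarely sampled cube. It combines the bumps of Scarlett et al.\ (2017) with a change of measure in the style of Lai and Robbins (1985); see also Cai and Scarlett (2021).

\begin{lemma}\label{lem:hide}
Let $0\le f_0\le\Delta$ and $\|f_0\|\le B/2$. Let $Q\subset\cD$ be a cube of radius $r\ge C\Delta^{1/\nu}$, with $C$ sufficiently large. Suppose that under $f_0$, with probability at least $1/4$, at most $m\le T/2$ of the first $T$ samples lie in $Q$. Then
\[
 \cR^*(T)\ge c\,T\Delta\exp\bigl(-Cm\Delta^{1/a}r^{-d}\bigr).
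\]
\end{lemma}

\begin{proof}
By \eqref{eq:cut}, there are $M\ge cr^d\Delta^{-d/\nu}$ bumps of the form $2\Delta\chi_{x,h}$, with $h\asymp\Delta^{1/\nu}$, that have norm at most $B/2$ and disjoint supports in $Q$. On the assumed event, at least half of the supports receive at most $2m/M$ samples. So for some bump $g$ we have $\PP_{f_0}(F)\ge1/8$, where $F$ is the event that $Q$ receives at most $m$ samples and the support of $g$ at most $2m/M$.

Let $S=\varsigma^{-2}\sum_{t\le T}g(x_t)(y_t-f_0(x_t))$ and $V=\varsigma^{-2}\sum_{t\le T}g(x_t)^2$. On $F$ we have $V\le\bar V:=Cm\Delta^{1/a}r^{-d}$, because $2+d/\nu=1/a$. The likelihood ratio of $f_0\pm g$ to $f_0$ is $e^{\pm S-V/2}$. By Cauchy--Schwarz,
\[
 \PP_{f_0}(F)^2\le\EE_{f_0}[1_Fe^{S-V/2}]\;\EE_{f_0}[1_Fe^{-S+V/2}]\le\PP_{f_0+g}(F)\,e^{\bar V}.
\]
Under $f_0+g$, each sample outside $Q$ costs at least $\Delta$, so the regret on $F$ is at least $T\Delta/2$.
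\end{proof}

\subsection{Posterior Variance}

Define $\langle u,w\rangle_t=\langle u,w\rangle+\rho_t^{-1}\sum_{i<t}u(x_i)w(x_i)$, with norm $\|\cdot\|_t$. Note that $\rho_t\|u\|_t^2$ is nondecreasing in $t$. The normal equations of ridge regression and the variational formula for the variance (Wang and Zhang 2026, Lemma~2) are
\begin{equation}\label{eq:var}
 \langle\mu_t,w\rangle_t=\rho_t^{-1}\sum_{i<t}y_iw(x_i)\quad(w\in\cH),\qquad \sigma_t(x)=\sup_{u\ne0}\frac{|u(x)|}{\|u\|_t}.
\end{equation}
Let $n_t(E)$ count the $i<t$ with $x_i\in E$. As in that paper, testing with the bump $\chi_{x,h/2}$ gives
\begin{equation}\label{eq:varlow}
 \sigma_t(x)\ge\bigl(Ch^{-2\nu}+n_t(Q(x,h))/\rho_t\bigr)^{-1/2}\qquad(h\le1).
\end{equation}

Put $v_t=\sigma_t^2(x_t)/\rho_t$, so $v_t\le1/\rho_1$. We need a local information-gain bound without extra logarithms. The sharp order on a fixed domain is known; see the account of work by Janz and coauthors in Ma and Scarlett (2026, Section~1.2).

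\begin{lemma}\label{lem:sum}
Let $S\subset[t',t'']$ be a set of $n$ rounds whose samples lie in a cube of radius $r\le1$. Then
\[
 \sum_{t\in S}v_t\le C\Bigl[(nr^{2\nu}/\rho_{t'})^{1-2a}+\log(1+n/\rho_{t'})\Bigr],\qquad
 \sum_{t\in S}\sigma_t^2(x_t)\le C\rho_{t''}^{2a}\,n^{1-2a}.
\]
\end{lemma}

\begin{proof}
Let $\mathbf G$ be the kernel matrix of these samples. Split the cube into $m^d$ equal subcubes. If all moments of $u$ of degree less than $s$ vanish on each subcube, then \eqref{eq:BH} gives $|u|\le C(r/m)^\nu\|u\|$ on the cube. So each $k(\cdot,x_t)$ is within $C(r/m)^\nu$ of a fixed subspace of dimension at most $Cm^d$. The eigenvalues of $\mathbf G$ beyond the largest $Cm^d$ therefore sum to at most $Cn(r/m)^{2\nu}$. Take $m=\lceil(nr^{2\nu}/\tau)^{1/(2s)}\rceil$ and use $\operatorname{tr}\mathbf G=n$. This gives, for $\tau>0$,
\[
 \operatorname{tr}\bigl[\mathbf G(\mathbf G+\tau I)^{-1}\bigr]\le C\min\{1,n/\tau\}+C(nr^{2\nu}/\tau)^{1-2a}.
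\]
Integrating against $d\tau/\tau$ over $(\rho,\infty)$ yields
\[
 \log\det(I+\mathbf G/\rho)\le C\bigl[\log(1+n/\rho)+(nr^{2\nu}/\rho)^{1-2a}\bigr].
\]
The left side equals $\sum_{t\in S}\log(1+\tilde\sigma_t^2/\rho)$, where $\tilde\sigma_t^2$ is the variance at $x_t$ computed with parameter $\rho$ from the earlier rounds in $S$. For $\rho\ge\rho_1$, this sum is at least $c\sum_{t\in S}\tilde\sigma_t^2/\rho$. By \eqref{eq:var}, more samples decrease the variance. Also, the variance increases with $\rho$, while the variance divided by $\rho$ decreases. Taking $\rho=\rho_{t'}$ proves the first claim. Taking $\rho=\rho_{t''}$ and using $\log(1+x)\le Cx^{1-2a}$ proves the second.
\end{proof}

Call $x$ \emph{$(t,h)$-filled} if $n_t(Q(y,h))\ge\rho_th^{-2\nu}$ for all $y\in Q(x,\kappa_0h)$. Here $\kappa_0$ is a large constant depending only on $s$ and $d$. The next lemma is a sampling inequality of the kind proved by Narcowich et al.\ (2005).

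\begin{lemma}\label{lem:filled}
Let $S$ be a Borel set of $(t,h)$-filled points. For $u\in\cH$, $x\in S$ and $|y-x|\le h$,
\[
 \sigma_t(x)\le Ch^\nu,\qquad |u(y)-u(x)|\le Ch^{\nu-\nu'}|y-x|^{\nu'}\|u\|_t,\qquad \|u\|_{L^2(S)}\le Ch^s\|u\|_t.
\]
\end{lemma}

\begin{proof}
Let $Q=Q(x,\kappa_0h)$ and $e(x)^2=|u|_{s,Q}^2+\rho_t^{-1}\sum_{i<t,\,x_i\in Q}u(x_i)^2$. Take $p$ from \eqref{eq:BH}. By equivalence of norms on polynomials, $|\nabla p|\le C_{s,d}(\kappa_0h)^{-1}\max_Q|p|$ on $Q$. For large $\kappa_0$, it follows that $|p|\ge\frac12\max_Q|p|$ on some subcube of radius $h$. That subcube holds at least $\rho_th^{-2\nu}$ samples, so one of them satisfies $|u(x_i)|\le h^\nu e(x)$. Hence $\max_Q|p|\le Ch^\nu e(x)$ and $|u(x)|\le Ch^\nu e(x)$.

The first two claims now follow from $e(x)\le C\|u\|_t$, \eqref{eq:BH} and the gradient bound. The third follows because $\int e(x)^2dx\le Ch^d\|u\|_t^2$ by Fubini's theorem.
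\end{proof}

\subsection{Localized Noise and a Screening Bound}

Fix a starting round $t_\circ$. For a Borel set $E$, define $z_t^E\in\cH$ by
\begin{equation}\label{eq:z}
 \langle z_t^E,w\rangle_t=\rho_t^{-1}\sum_{t_\circ\le i<t,\ x_i\in E}\varepsilon_iw(x_i)\qquad(w\in\cH).
\end{equation}
This is the part of $\mu_t$ caused by noise observed in $E$ from round $t_\circ$ on. Write $z_t=z_t^{\cD}$. By \eqref{eq:var} and Cauchy--Schwarz,
\begin{equation}\label{eq:decomp}
 \mu_t=f+b_t+z_t,\qquad \|b_t\|_t\le\|f\|+\Bigl(\rho_1^{-1}\sum_{i<t_\circ}\varepsilon_i^2\Bigr)^{1/2},\qquad |b_t(x)|\le\|b_t\|_t\,\sigma_t(x).
\end{equation}
The next lemma uses the recursion of Dani et al.\ (2008); compare also Abbasi-Yadkori et al.\ (2011). We retain its negative term, which controls the prediction errors.

\begin{lemma}\label{lem:noise}
Fix $E$ and $\lambda>0$. Conditionally on the rounds before $t_\circ$, with probability at least $1-e^{-\lambda}$,
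\[
 \rho_t\|z_t^E\|_t^2+\sum_{i<t}z_i^E(x_i)^2\le C\Bigl(\lambda+\sum_{t_\circ\le i<t,\ x_i\in E}v_i\Bigr)\qquad\text{for all }t.
\]
We denote this event by $\mathcal E(E,\lambda)$.
\end{lemma}

\begin{proof}
Let $\iota_t=1\{t\ge t_\circ,\ x_t\in E\}$, $\xi_t=\iota_t\varepsilon_t$ and $k_t=k(\cdot,x_t)$. Put $W_t=\rho_tI+\sum_{i<t}k_i\otimes k_i$ and $S_t=\sum_{i<t}\xi_ik_i$. Then $z_t^E=W_t^{-1}S_t$, $v_t=\langle k_t,W_t^{-1}k_t\rangle$, and $Z_t:=\rho_t\|z_t^E\|_t^2=\langle S_t,W_t^{-1}S_t\rangle$. Write $\zeta_t=z_t^E(x_t)$. Since $W_{t+1}\succeq W_t+k_t\otimes k_t$, the Sherman--Morrison formula gives
\[
 Z_{t+1}-Z_t\le\frac{2\xi_t\zeta_t-\zeta_t^2+\xi_t^2v_t}{1+v_t}.
\]
Given the past and $x_t$, Gaussian integration yields
\[
 \EE\exp\frac{2\xi_t\zeta_t-\zeta_t^2/2}{4\varsigma^2(1+v_t)}\le1,\qquad \EE\exp\frac{\xi_t^2v_t}{4\varsigma^2(1+v_t)}\le e^{\iota_tv_t}.
\]
Let $Y_t=Z_t+\frac12\sum_{i<t}\zeta_i^2/(1+v_i)$. By Cauchy--Schwarz, $\exp\{Y_t/(8\varsigma^2)-\sum_{i<t}\iota_iv_i\}$ is a supermartingale, and it equals $1$ at $t=t_\circ$. Ville's inequality and $v_i\le1/\rho_1$ finish the proof.
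\end{proof}

We now show that nearby samples suppress distant noise. In spatial statistics this is called screening (M.~Stein 2002). Iterating cutoff inequalities to obtain decay is a method from elliptic equations, used for related purposes by M{\aa}lqvist and Peterseim (2014) and Owhadi (2017). The version below allows noninteger $s$, and it allows the samples to become sparser away from the point of interest.

\begin{lemma}\label{lem:screen}
There are $\epsilon_0,C>0$, depending only on the kernel and $d$, such that the following holds. Let $\ell,R\in(0,1]$, and suppose that
\begin{equation}\label{eq:screened}
 \|w\|_{L^2(Q(x,r))}\le\epsilon_0r^s\|w\|_t\qquad\text{for all }w\in\cH\text{ and }\ell\le r\le\ell^{1/8}.
\end{equation}
If $\langle u,w\rangle_t=0$ for all $w\in\cH$ supported in $Q(x,R)$, then
\[
 |u(x)|\le C\sigma_t(x)(\ell/R)^{3d/4}\|u\|_t .
\]
\end{lemma}

\begin{proof}
Take $x=0$ and write $\chi_r=\chi_{0,r}$. Let $\varrho_m=4^{-m-1}\min\{R,\ell^{1/4}\}$ and $e_m=\|\chi_{\varrho_m}u\|_t$. If $\varrho_0<\ell$, then $\ell/R\ge c$ and the claim follows from \eqref{eq:var}. So assume $\varrho_0\ge\ell$. By \eqref{eq:cut} and \eqref{eq:screened}, $\bar e:=\max\{e_0,\|u\|_t\}\le C\|u\|_t$.

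We have $\langle g,w\rangle=\langle\Lambda g,\Lambda w\rangle_{L^2}$, where $\Lambda$ is the Fourier multiplier with symbol $P(\omega)=c(\kappa^2+\|\omega\|_2^2)^{s/2}$. For every $\vartheta>0$, this symbol satisfies $|P(\omega+\xi)-P(\omega)|\le\vartheta P(\omega)+C_\vartheta|\xi|^s$. Young's convolution inequality on the Fourier side then gives, again for every $\vartheta>0$,
\begin{equation}\label{eq:comm}
 \|[\Lambda,\chi_r]g\|_{L^2}\le\vartheta\|g\|+C_\vartheta r^{-s}\|g\|_{L^2},\qquad\text{where }[\Lambda,\chi_r]g=\Lambda(\chi_rg)-\chi_r\Lambda g .
\end{equation}
Since $P^2$ is a symbol of order $2s$, the convolution kernel of $\Lambda^2$ agrees away from the origin with a function bounded by $C|y|^{-d-2s}$ (E.~Stein 1993, Chapter~VI, Section~4).

Fix $m\ge1$ with $r:=\varrho_m\ge\ell$. Put $g=\chi_{4r}u$ and $w=\chi_ru=\chi_rg$. The identity $\langle u,\chi_rw\rangle_t=0$ gives $e_m^2=\|w\|^2-\langle u,\chi_rw\rangle$, that is,
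\[
 e_m^2=\langle[\Lambda,\chi_r]g,\Lambda w\rangle_{L^2}-\langle\Lambda g,[\Lambda,\chi_r]w\rangle_{L^2}-\langle u-g,\chi_rw\rangle .
\]
By \eqref{eq:screened}, $\|g\|_{L^2}\le\epsilon_0(8r)^se_{m-1}$ and $\|w\|_{L^2}\le\epsilon_0(2r)^se_m$. In particular, $\|w\|_{L^1}\le C\epsilon_0r^{d+\nu}e_m$. The function $u-g$ vanishes on $Q(0,4r)$, while $w$ is supported in $Q(0,2r)$. Applying \eqref{eq:comm} to the first two terms and the kernel bound to the third, we obtain
\begin{equation}\label{eq:cacc}
 e_m\le(2\vartheta+C_\vartheta\epsilon_0)e_{m-1}+C\epsilon_0\varrho_m^{d+\nu}\int_{|y|>\varrho_{m-1}}|u(y)|\,|y|^{-d-2s}\,dy .
\end{equation}

We split the integral into three parts and use Cauchy--Schwarz on each.
\begin{itemize}
\item For $0\le i\le m-2$, the shell $\varrho_{i+1}<|y|\le\varrho_i$ contributes at most $C\varrho_i^{-d-\nu}e_i$, by \eqref{eq:screened} applied to $\chi_{\varrho_i}u$.
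\item The region $\varrho_0<|y|\le\ell^{1/8}$ contributes at most $C\varrho_0^{-d-\nu}\|u\|_t$, by \eqref{eq:screened} applied to $u$ on dyadic shells.
\item The region $|y|>\ell^{1/8}\ge\varrho_0^{1/2}$ contributes at most $C\varrho_0^{-d/4-s}\|u\|_{L^2}\le C\varrho_0^{-d-\nu}\|u\|_t$.
\end{itemize}
Choose $\vartheta$ and then $\epsilon_0$ small. Then \eqref{eq:cacc} implies
\[
 e_m\le(1-4^{-\nu})\Bigl(4^{-m(d+\nu)}\bar e+\sum_{i<m}4^{-(m-i)(d+\nu)}e_i\Bigr),
\]
and induction gives $e_m\le4^{-md}\bar e$. For the last $m$ with $\varrho_m\ge\ell$, we get $|u(0)|\le\sigma_t(0)e_m\le C\sigma_t(0)(\ell/\varrho_0)^d\|u\|_t$. Finally, $\ell/\varrho_0\le4(\ell/R)^{3/4}$ because $\ell\le R\le1$.
\end{proof}

\section{Regret Analysis}\label{sec:analysis}

\subsection{Low Optimism: Proof of Theorem~\ref{thm:low}}

We take $c_0\le1$, so the hypothesis gives $\rho_T\le C\log T$. For a small constant $\epsilon>0$, set
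\[
 n=\lceil T^{2/(2+a)}\rceil,\qquad r=n^{-1/(8s)},\qquad m=n^{1/2+a},\qquad \Delta=\epsilon\,(n^{-1}\log n)^a .
\]
Then $r^\nu=n^{-a/4}$, $r^d=n^{-(1-2a)/4}$ and $Tr^{2\nu}\le n$. Let $x^\circ=(1/4,\dots,1/4)$, $f_0=\Delta\chi_{x^\circ,2r}$ and $\phi=\chi_{x^\circ,r}$. Thus $f_0=\Delta$ on the support of $\phi$, and $f_0=0$ outside the \emph{core} $Q(x^\circ,4r)$. By \eqref{eq:cut}, $\|f_0\|\le B/2$ for large $T$. All probabilities below are under $f_0$, and $t_\circ=1$.

\medskip\noindent\textit{Case 1: with probability at least $1/4$, at most $m$ of the first $n$ samples lie in $Q(x^\circ,r)$.}
Apply Lemma~\ref{lem:hide} with horizon $n$ and height $\Delta'=(r^d/m)^a=n^{-a+a(1-2a)/4}$. This is allowed for large $T$, since $\Delta\le\Delta'$ and $(\Delta')^{1/\nu}=o(r)$. We obtain $\cR^*(n)\ge cn\Delta'\ge n^{1-a+\eta}$.

\medskip\noindent\textit{Case 2: with probability at least $3/4$, more than $m$ of these samples lie in $Q(x^\circ,r)$.}
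Let $\Phi_t=\sum_{i<t}\phi(x_i)$. Apply Ville's inequality to the exponential martingale of $-\sum_i\phi(x_i)\varepsilon_i$ with parameter $\Delta/(2\varsigma^2)$. With probability at least $3/4$,
\begin{equation}\label{eq:phi}
 \sum_{i<t}\phi(x_i)\varepsilon_i\ge-\Delta\Phi_t/4-C/\Delta\qquad\text{for all }t.
\end{equation}
So with probability at least $1/4$, the event of Case~2, \eqref{eq:phi} and $\mathcal E(\cD,\log4)$ all hold. We claim that fewer than $2n$ of the first $T$ samples then lie outside the core.

Suppose instead that the $2n$-th such sample is taken in a round $\tau\le T$. Apply Lemma~\ref{lem:sum} separately to the rounds inside and outside the core. Since $Tr^{2\nu}\le n$, it gives $\sum_{t\le\tau}v_t\le Cn^{1-2a}$. Therefore
\begin{equation}\label{eq:energy}
 \max_{t\le\tau}\rho_t\|z_t\|_t^2+\sum_{t\le\tau}z_t(x_t)^2\le Cn^{1-2a}.
\end{equation}
Let $n<t\le\tau$. Taking $w=\phi$ in \eqref{eq:var} yields
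\[
 \sum_{i<t}\phi(x_i)\mu_t(x_i)=\Delta\Phi_t+\sum_{i<t}\phi(x_i)\varepsilon_i-\rho_t\langle\mu_t,\phi\rangle .
\]
By \eqref{eq:cut}, \eqref{eq:decomp} and \eqref{eq:energy}, $\rho_t|\langle\mu_t,\phi\rangle|\le Cn^{1/2-3a/4}\log n=o(\sqrt n)$. Also $1/\Delta=o(\sqrt n)$, while $\Delta\Phi_t\ge\Delta m\ge\epsilon\sqrt n$. By \eqref{eq:phi}, the right side is thus at least $\Delta\Phi_t/2$. It follows that $U_t(x_t)\ge\max_{\cD}\mu_t\ge\Delta/2$.

At least $n$ rounds in $(n,\tau]$ sample outside the core. Each of them satisfies
\[
 \Delta/2\le|z_t(x_t)|+(B+\beta_T^{1/2})\sigma_t(x_t).
\]
Square this and sum over $n$ such rounds. By \eqref{eq:energy} and Lemma~\ref{lem:sum}, $n\Delta^2\le C(1+K_T^2)n^{1-2a}$, that is, $\epsilon^2(\log n)^{2a}\le C(1+K_T^2)$. This is false for large $T$ if $c_0$ is small relative to $\epsilon$. The claim follows.

Now apply Lemma~\ref{lem:hide} with horizon $T$, the cube $[1/2,1]^d$ and sample bound $2n$. If $\epsilon$ was chosen small enough, then for large $T$
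\[
 \cR^*(T)\ge cT\Delta\exp(-C\epsilon^{1/a}\log n)\ge Tn^{-a-a^2/8}\ge T^{1-a+\eta}.
\]
The last step uses $(a+a^2/8)/(1+a/2)\le a-3a^2/10$. \qed

\subsection{Growing Optimism: Proof of Theorem~\ref{thm:high}}

\paragraph{Scales.} For a large integer $q$ and a constant $A\ge1$, define
\[
 t_j=q^j,\quad I_j=\{t_j,\dots,t_{j+1}-1\},\quad \bar\rho_j=\rho_{t_j},\quad h_j=(A\bar\rho_j/t_j)^{1/(2s)},\quad N_j=\bar\rho_jh_j^{-2\nu}=t_jh_j^d/A.
\]
Let $r_j=j^8h_j$ if $\theta=0$, and $r_j=h_j^{1/9}$ if $\theta>0$. Put $\lambda_j=\log(r_j/h_j)$. By Assumption~\ref{ass}, we can fix $q$, independently of $A$, so that for all $j\ge1$
\[
 q^{-1/(2s)}h_j\le h_{j+1}\le10^{-9}h_j,\qquad cr_j\le r_{j+1}\le r_j/10,\qquad \bar\rho_{j+1}\le C\bar\rho_j .
\]
The constant $A$ is fixed next, as specified in Step~5. Then choose $j_0$ so that $\max\{\kappa_0,j^8\}h_j\le r_j\le1/100$ and $N_j\ge1$ for all $j\ge j_0$. We have
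\begin{equation}\label{eq:small}
 \lambda_j/L_{t_j}\to0 .
\end{equation}
Indeed, $\lambda_j=O(\log\log t_j)$ if $\theta=0$. If $\theta>0$, then $\lambda_j=O(j)$ and $L_{t_j}\ge cq^{j\theta}$.

Finally, we will take an integer $J\ge10(j_0+1)$ large and $\delta>0$ small, both independent of $T$. The constants in Steps~1--5 do not depend on $j$, $J$ or $\delta$.

\paragraph{The instance.} Let $T\ge t_J$, $\Delta=\delta\min_{t\le T}K_tt^{-a}$ and $f=\Delta\chi_{0,1/8}$. For small $\delta$ we have $\|f\|\le\min\{B,\beta_1^{1/2}/4\}$. Set $t_\circ=t_J$ and condition on the event
\[
 \Omega_0=\Bigl\{\sum_{i<t_J}\varepsilon_i^2\le\rho_1\beta_1/16\Bigr\}.
\]
Its probability is positive and independent of $T$. On $\Omega_0$, \eqref{eq:decomp} gives $|b_t|\le\frac12\beta_t^{1/2}\sigma_t$. For $t\in I_j$ with $t\le T$ we have $\Delta\le\delta\beta_t^{1/2}h_j^\nu$. The inequality $U_t(x)\le U_t(x_t)$ therefore implies
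\begin{equation}\label{eq:select}
 \tfrac12\sigma_t(x)+\beta_t^{-1/2}z_t(x)\le\delta h_j^\nu+\tfrac32\sigma_t(x_t)+\beta_t^{-1/2}z_t(x_t)\qquad(x\in\cD).
\end{equation}

\paragraph{Good points.} For $j\ge J$, define the random measures
\[
 \gamma_j(E)=\sum_{t\in I_j,\ x_t\in E}v_t,\qquad \Gamma_j=\sum_{i=J}^j\gamma_i,
\]
and let both be zero for $j<J$. By Lemma~\ref{lem:sum}, $\Gamma_j(\cD)\le Ch_j^{-d}$. Let $\bar m_j=O(j)$ be the least integer with $2^{\bar m_j}h_j\ge1$, and let $X_j(x_0)=h_j\mathbb Z^d\cap Q(x_0,2r_j)$. Call $x_0\in\cD_0:=[1/2,3/4]^d$ \emph{good} if, for every $j\ge J$:
\begin{itemize}
\item[(G1)] $\Gamma_j(Q(x_0,r))\le j^2(r/h_j)^d$ for all $r>0$;
\item[(G2)] $\mathcal E(Q(x,2^mh_j),(d+1)\lambda_j)$ holds for all $x\in X_j(x_0)$ and $0\le m\le\bar m_j$.
\end{itemize}
By the Hardy--Littlewood weak-type inequality, (G1) fails at level $j$ on a set of volume at most $Cj^{-2}$. For fixed $x_0$, Lemma~\ref{lem:noise} shows that (G2) fails at level $j$ with probability at most $Cje^{-\lambda_j}\le Cj^{-7}$. So the set $\cG$ of good points satisfies $\EE[\operatorname{vol}(\cD_0\setminus\cG)\mid\Omega_0]\le C/J$.

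For large $J$, with conditional probability at least $1/2$, we thus have both $\operatorname{vol}(\cG)\ge\operatorname{vol}(\cD_0)/2$ and $\mathcal E(\cD,\log4)$. The latter event implies
\begin{equation}\label{eq:global}
 \rho_t\|z_t\|_t^2+\sum_{i<t}z_i(x_i)^2\le Ch_j^{-d}\qquad(t\le t_{j+1}).
\end{equation}
Fix such an outcome. The rest of the proof is deterministic.

\paragraph{The induction.} We prove the following two statements for all $x_0\in\cG$.
\begin{itemize}
\item[$(F_j)$] $n_{t_j}(Q(y,h_j))\ge N_j$ for all $y\in Q(x_0,r_{j-1})$. Here $j>j_0$ and $t_j\le T$.
\item[$(H_j)$] $\gamma_j(Q(x,h_j))\le C_2+1$ for all $x\in X_j(x_0)$. Here $j\ge J$ and $t_{j+1}\le T$, and $C_2$ is the constant from Step~2.
\end{itemize}
For $j_0\le j<J$ we have $z_t=0$ on $I_j$, and Step~5 alone gives $(F_{j+1})$. Now let $j\ge J$ with $t_{j+1}\le T$. Assume $(F_i)$ for $i\le j$ and $(H_i)$ for $i<j$. Write $h=h_j$, and let $t$ range over $I_j$.

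\medskip\noindent\textit{Step 1: screening.}
By $(F_i)$, every point of $Q(x_0,9r_i)$ is $(t_i,h_i)$-filled. Also $\|w\|_{t_i}^2\le(\rho_t/\bar\rho_i)\|w\|_t^2$. Taking $i=j$, we see that the conclusions of Lemma~\ref{lem:filled} hold at time $t$ and scale $h$ on the union of the cubes $Q(x_0,9r_j)$, $x_0\in\cG$.

We claim that \eqref{eq:screened} holds at every $y\in Q(x_0,3r_j)$, with $\ell=C_1h$ for a large constant $C_1$. For $\ell\le r\le r_j$, it follows from $\|w\|_{L^2(Q(y,r))}\le Ch^s\|w\|_t$. If $\theta>0$, this covers the whole range, since $\ell^{1/8}\le r_j$ for large $J$.

If $\theta=0$ and $r_j<r\le\ell^{1/8}$, choose $i<j$ with $r_{i+1}<r\le r_i$. Since $\log h_j\sim-j(\log q)/(2s)$, for large $J$ there is such an $i$ with $i\ge j/10$. Then $\rho_t/\bar\rho_i\le C$ and $Q(y,r)\subset Q(x_0,9r_i)$. By Lemma~\ref{lem:filled}, for large $J$,
\[
 \|w\|_{L^2(Q(y,r))}\le Ch_i^s\|w\|_t\le Ci^{-8s}r^s\|w\|_t\le\epsilon_0r^s\|w\|_t .
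\]

\medskip\noindent\textit{Step 2: regular and irregular rounds.}
Lemma~\ref{lem:filled} and \eqref{eq:global} give $\int_{\cG}z_t^2\le Ch^{2\nu}/\bar\rho_j$. Also $\int n_t(Q(x,h))\,dx\le t(2h)^d\le CN_j$. By Markov's inequality and \eqref{eq:varlow}, there is a constant $c_1>0$ such that, for each $t$, some $x\in\cG$ has
\[
 \sigma_t(x)\ge c_1h^\nu,\qquad \beta_t^{-1/2}|z_t(x)|\le Ch^\nu L_{t_j}^{-1/2}.
\]
Call round $t$ \emph{irregular} if $\sigma_t(x_t)<c_1h^\nu/12$, and \emph{regular} otherwise. Insert this $x$ into \eqref{eq:select}. For large $J$ and small $\delta$, we obtain
\begin{equation}\label{eq:irr}
 z_t(x_t)\ge c_1\beta_t^{1/2}h^\nu/4\qquad\text{in every irregular round.}
\end{equation}

Next consider a cube of side $\epsilon h$ inside $Q(x_0,9r_j)$ that holds $n$ earlier samples. For each $u$, one of these samples has $u(x_i)^2\le\rho_t\|u\|_t^2/n$. By Lemma~\ref{lem:filled}, $\sigma_t\le C\epsilon^{\nu'}h^\nu+(\rho_t/n)^{1/2}$ on the cube. For a small constant $\epsilon$, at most $CN_j$ regular rounds can therefore sample this cube. Each of them has $v_t\le C/N_j$. Consequently, there is a constant $C_2$ such that regular rounds contribute at most $C_2(r/h)^d$ to $\gamma_j(Q(x,r))$, for $x\in X_j(x_0)$ and $h\le r\le r_j$. We have not used any $(H_i)$ so far, so the definition of $C_2$ is not circular.

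\medskip\noindent\textit{Step 3: earlier epochs.}
For the same $x$ and $r$, we show that
\begin{equation}\label{eq:old}
 \Gamma_{j-1}(Q(x,r))\le C\lambda_j(r/h)^d .
\end{equation}
Let $i_*=j-\lceil\lambda_j\rceil$. If $i_*<J$, then $\Gamma_{i_*}=0$. Otherwise, (G1) and $j^2\le e^{d\lambda_j}$ give
\[
 \Gamma_{i_*}(Q(x_0,3r_j))\le j^2(3r_j/h_{i_*})^d\le3^de^{2d\lambda_j}10^{-d\lambda_j}\le3^d .
\]
For $i_*<i<j$, the cube $Q(x,r)$ is covered by at most $C(r/h)^d$ cubes $Q(x',h_i)$ with $x'\in X_i(x_0)$. When $i\ge J$, $(H_i)$ thus gives $\gamma_i(Q(x,r))\le C(r/h)^d$. Summing over these epochs proves \eqref{eq:old}.

\medskip\noindent\textit{Step 4: from large cubes to small cubes.}
Fix $x\in X_j(x_0)$ and let $Q_m=Q(x,2^mh)$. If $2^mh>r_j$, then (G1) gives
\begin{equation}\label{eq:large}
 \Gamma_j(Q_m)\le3^dj^22^{md}\le3^d2^{5md/4}.
\end{equation}
For the $m\ge0$ with $2^mh\le r_j$, we show by downward induction that
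\begin{equation}\label{eq:down}
 \gamma_j(Q_m)\le(C_2+1)2^{5md/4}.
\end{equation}
Fix such an $m$, and suppose that \eqref{eq:down} holds for all larger indices in this range. Together with \eqref{eq:old}, \eqref{eq:large} and (G2), this gives
\begin{equation}\label{eq:local}
 \max_{t\in I_j}\rho_t\|z_t^{Q_l}\|_t^2+\sum_{t\in I_j}z_t^{Q_l}(x_t)^2\le C\lambda_j2^{5ld/4}\qquad(m<l\le\bar m_j),
\end{equation}
with $C$ independent of $m$.

Let $y\in Q_m$ and $m<l<\bar m_j$. By \eqref{eq:z}, the function $z_t^{Q_{l+1}}-z_t^{Q_l}$ is orthogonal in $\langle\cdot,\cdot\rangle_t$ to every function supported in $Q(y,2^{l-1}h)\subset Q_l$. By Step~1, Lemma~\ref{lem:screen} and \eqref{eq:local}, its absolute value at $y$ is at most
\[
 Ch^\nu\,2^{-3ld/4}\bigl(\lambda_j2^{5ld/4}/\bar\rho_j\bigr)^{1/2}=Ch^\nu(\lambda_j/\bar\rho_j)^{1/2}\,2^{-ld/8}.
\]
Since $Q_{\bar m_j}\supset\cD$, summing over $l$ gives
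\begin{equation}\label{eq:far}
 |z_t(y)-z_t^{Q_{m+1}}(y)|\le C(\lambda_j/L_{t_j})^{1/2}\beta_t^{1/2}h^\nu\qquad(y\in Q_m).
\end{equation}

For large $J$, by \eqref{eq:small}, \eqref{eq:irr} and \eqref{eq:far}, every irregular round with $x_t\in Q_m$ has $z_t^{Q_{m+1}}(x_t)\ge c_1\beta_t^{1/2}h^\nu/8$. Hence $v_t\le z_t^{Q_{m+1}}(x_t)^2/L_t$ in such a round. By \eqref{eq:local}, these rounds contribute at most $C(\lambda_j/L_{t_j})2^{5md/4}\le2^{5md/4}$ to $\gamma_j(Q_m)$. Adding the regular rounds proves \eqref{eq:down}.

The case $m=0$ of \eqref{eq:down} is $(H_j)$. For $y\in Q_0$ we also have $|z_t^{Q_1}(y)|\le Ch^\nu\|z_t^{Q_1}\|_t$. Combine this with \eqref{eq:local} and \eqref{eq:far}, and let $x$ vary over $X_j(x_0)$. This yields
\begin{equation}\label{eq:err}
 \beta_t^{-1/2}|z_t(y)|\le C(\lambda_j/L_{t_j})^{1/2}h^\nu\qquad(y\in Q(x_0,r_j),\ t\in I_j).
\end{equation}

\medskip\noindent\textit{Step 5: filling the next scale.}
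By Lemma~\ref{lem:sum}, \eqref{eq:global} and Markov's inequality over the rounds of $I_j$, some $t\in I_j$ has both
\[
 \sigma_t(x_t)\le C_3(\bar\rho_j/t_j)^a=C_3A^{-a}h^\nu\qquad\text{and}\qquad \beta_t^{-1/2}|z_t(x_t)|\le Ch^\nu L_{t_j}^{-1/2}.
\]
Here $C_3$ does not depend on $A$. For this $t$, \eqref{eq:select} and \eqref{eq:err} give $\sigma_t(y)\le4C_3A^{-a}h^\nu$ on $Q(x_0,r_j)$, provided that $J$ is large and $\delta$ is small. For $j_0\le j<J$, the same bound follows from \eqref{eq:select} alone, because $z_t=0$.

If $n_t(Q(y,h_{j+1}))<N_{j+1}$, then \eqref{eq:varlow} gives $\sigma_t(y)\ge c_3h^\nu$, with $c_3$ independent of $A$. We fix $A$ so that $4C_3A^{-a}<c_3$. Then $(F_{j+1})$ holds, and the induction is complete.

\paragraph{The regret.} Choose $j$ with $t_j\le T<t_{j+1}$. By $(F_j)$,
\[
 \int_{\cG}n_{t_j}(Q(x,h_j))\,dx\ge N_j\operatorname{vol}(\cG).
\]
Each sample contributes at most $(2h_j)^d$ to this integral, and only samples with $f(x_t)=0$ contribute. So at least $cN_jh_j^{-d}\ge cT$ rounds incur regret $\Delta$. This happens with probability at least $\PP(\Omega_0)/2$, which proves the theorem. \qed

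\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K_T\le c_0(\log T)^a$ for infinitely many $T$, then the limit superior is infinite by Theorem~\ref{thm:low}. Otherwise $K_t\ge c(\log(t+1))^a$ for all $t$, and so $L_t=K_t^2\rho_t^{1-2a}\ge c(\log t)^{2a}$. Theorem~\ref{thm:high} then applies. Since $t^{-1}\log(t+1)$ is decreasing, it gives $\cR^*(T)\ge cT^{1-a}(\log T)^a$ for all large $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The lower bound follows from Theorem~\ref{thm:high}. For the upper bound, note that $k(x,y)=e^{-\kappa|x-y|}$ and that $\|u\|^2$ is a multiple of $\int(u'^2+\kappa^2u^2)$. Take $t_\circ=1$, and fix $t\ge2$ and $x\in[0,1]$. Let $w$ represent evaluation at $x$ in $\langle\cdot,\cdot\rangle_t$. Then
\[
 w(x)=\|w\|_t^2=\sigma_t^2(x),\qquad z_t(x)=\rho_t^{-1}\sum_{i<t}\varepsilon_iw(x_i).
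\]
The function $w$ is the unique minimizer of $\|u\|_t$ subject to $u(x)=w(x)$. Replace $w(y)$ by the positive part of the minimum of $w$ between $x$ and $y$. This increases neither $|w|$ nor $|w'|$, so $w$ is nonnegative and unimodal. The identity $\langle w,k(\cdot,x)\rangle_t=1$ then gives $\sum_{i<t}w(x_i)\le e^\kappa\rho_t$.

Partition $[0,1]$ into $t^2$ equal cells, and let $\bar w$ be the infimum of $w$ on each cell. Then $0\le w-\bar w\le C\sigma_t(x)/t$, and each superlevel set of $\bar w$ is a union of consecutive cells. There are at most $t^4$ such unions $E$. For each $E$, the successive noise values observed in $E$ are independent Gaussians. A union bound over $E$ and over the number of visits shows that, with probability at least $1-t^{-2}$,
\[
 \max_{i<t}|\varepsilon_i|\le C\sqrt{\log t},\qquad \Bigl|\sum_{i<t,\ x_i\in E}\varepsilon_i\Bigr|\le C\sqrt{n_t(E)\log t}\quad\text{for all }E.
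\]
This event does not depend on $x$. On it, integrating over superlevel sets and applying Cauchy--Schwarz gives
\[
 \rho_t|z_t(x)|\le C\sqrt{\log t}\Bigl(\sigma_t(x)+\int_0^{\sigma_t^2(x)}n_t(\{\bar w>\lambda\})^{1/2}d\lambda\Bigr)\le C\sigma_t(x)\sqrt{\rho_t\log t}.
\]
Since $\rho_t=\log(t+2)$, we get $|\mu_t-f|\le(B+C)\sigma_t$ on $[0,1]$, with $C$ independent of $\beta_t$. If $\beta_t^{1/2}\ge B+C$, the regret in round $t$ is then at most $2\beta_t^{1/2}\sigma_t(x_t)$. The exceptional events contribute $O(1)$ to the expected regret. Lemma~\ref{lem:sum} and Cauchy--Schwarz give $\sum_{t\le T}\sigma_t(x_t)\le CT^{3/4}\rho_T^{1/4}$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Lowering the optimism of GP-UCB does not bring its regret down to $T^{(\nu+d)/(2\nu+d)}$. Avoiding a polynomial loss requires $K_T$ to be at least of order $(\log T)^{\nu/(2\nu+d)}$, and the regret then carries that factor.

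Three questions remain. In the low-optimism regime, our bound holds at one of two horizons, so it does not exclude a tuning that is optimal at one prescribed horizon and polynomially suboptimal at an earlier one. We have shown the logarithmic exponent to be exact only for $d=1$ and $\nu=1/2$. Finally, our theorems do not cover exploration coefficients that are non-monotone, data-dependent or location-dependent.

\end{document}
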